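\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Model selection for high-dimensional linear regression\\
without eigenvalue conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast prediction rates for computable sparse regression methods usually require a
lower bound on the eigenvalues of the design. We show that this bound can be
dropped if the regression of each predictor on any small set of the others has
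coefficients of $L_1$-norm at most $M$. This is the condition behind the uniform
Baxter's inequality of Ing (2020), and it allows arbitrarily many, arbitrarily
tight near-collinearities. We study a stepwise algorithm that adds $r>M$
variables at a time and is stopped by a high-dimensional Akaike's information
criterion. For fixed $r$ it runs in polynomial time, and it needs no knowledge of
the covariance matrix. With $k$ relevant variables and dependent observations,
its prediction error is $O_p(k^{M+1}\log p/n)$. Under a weighted form of the
condition it satisfies the oracle inequality of best subset selection, and so
attains the minimax rate $k\log p/n$. The orthogonal greedy algorithm can have
error of order $n^{-1/2}$ on the same designs, however it is stopped.
\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n,
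\end{equation}
in which $p$ may far exceed $n$ and the observations may be serially dependent.
If only $k$ coefficients are nonzero, a search over all subsets predicts with
error of order $k\log p/n$, however collinear the predictors are (Foster and
George, 1994). The Lasso and the orthogonal greedy algorithm (OGA) attain this
rate when the small submatrices of the correlation matrix $\Gamma$ are well
conditioned. Hardness results indicate that some restriction on the design is
needed by any fast selection method; see Zhang et al.\ (2014) and Lin et al.\
(2026). They do not say that the restriction must concern small eigenvalues.
The distinction matters for time series, where neighboring lags of a persistent
process, or series tied by an accounting identity, are nearly dependent.

Ing (2020) showed that OGA, stopped by a high-dimensional Akaike's information
criterion (HDAIC), adapts to an unknown degree of sparsity. His theorem makes two
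assumptions on $\Gamma$. The first is
\begin{equation}\label{eig}
\lambda_{\min}(\Gamma)\ge\lambda_1>0 .
\end{equation}
The second, his (A5), goes back to Ing and Lai (2011). It says that the
coefficient vector $c_i(J)$ in the population regression of the $i$th
standardized predictor on those in $J$ satisfies
\begin{equation}\label{l1}
\|c_i(J)\|_1\le M\qquad\text{for all small $J$ and all }i\notin J .
\end{equation}
In his proof \eqref{eig} drives the convergence of the algorithm, and his
Remark~2 observes that it seems unavoidable there. Condition \eqref{l1} has a
supporting role: it yields a uniform Baxter's inequality, which controls sampling
errors.

We show that \eqref{l1} by itself makes sparse regression tractable. No lower
bound on any eigenvalue is needed, provided variables may enter the model in
blocks of size $r>M$. We call the resulting procedure the block stepwise
algorithm (BSA). Our results are as follows.

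First, under \eqref{l1}, any $k$ variables contain a block that explains at least
a fraction of order $k^{-(M+1)}$ of what all $k$ explain. This holds for every
response, and it can fail for blocks of size $M$. If the ordered entries of
$c_i(J)$ are summable with weights $l^s$ for some $s>1$, the fraction improves to
the best possible order $1/k$ (Theorem \ref{thm:block}). Second, the path of BSA
contains a model of size $O(k^{M+1})$, respectively $O(k)$, that fits essentially
as well as the best subset of size $k$ (Theorem \ref{thm:path}). Third, BSA+HDAIC
satisfies an oracle inequality for dependent data (Theorem \ref{thm:main}). Under
the weighted condition it recovers all three rates of Ing (2020), with neither
\eqref{eig} nor a beta-min condition. Under \eqref{l1} alone it loses a factor
that is polynomial in the sparsity and free of the condition number. We do not
know whether this loss is necessary. Finally, the change of algorithm cannot be
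avoided: for OGA the conclusion is false without \eqref{eig} (Proposition
\ref{prop:oga}).

Section \ref{sec:assume} defines BSA and lists the assumptions. Sections
\ref{sec:block} and \ref{sec:path} contain the two deterministic theorems. The
error bounds are stated in Section \ref{sec:bounds}, compared with earlier work
in Section \ref{sec:compare}, and proved in Section \ref{sec:proof}. Section
\ref{sec:concl} concludes, and an appendix collects the auxiliary proofs.

\section{Approximation Theory of BSA}

\subsection{The algorithm and the assumptions}\label{sec:assume}

Let $\{(\bx_t,\varepsilon_t)\}$ be a zero-mean stationary series with
$\E(\bx_t\varepsilon_t)=0$ and $\E\varepsilon_t^2=\sigma^2>0$. Put
$\sigma_j^2=\E x_{tj}^2$, $z_{tj}=x_{tj}/\sigma_j$, $\beta_j^*=\sigma_j\beta_j$,
$\Gamma=\E(\bz_t\bz_t^\top)$ and $\hat\Gamma=n^{-1}\sum_t\bz_t\bz_t^\top$.
Principal submatrices are written $\Gamma(J)$ and $\hat\Gamma(J)$. Let $\bY$,
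$\beps$ and $\bZ_j$ be the data vectors in $\mathbb R^n$, with the norm
$\|u\|_n^2=n^{-1}\sum_tu_t^2$. Let $\bH_J$ be the projection onto the span of
$\{\bZ_j:j\in J\}$, and set $\hat\sigma_J^2=\|\bY-\bH_J\bY\|_n^2$ and
$\rho_n=\log p/n$.

BSA has two inputs, a block size $r$ and a maximal model size $K_n\le n$. Define
the best gain available at $J$ by
\[
G(J)=\max_{|T|\le r}\,(\hat\sigma_J^2-\hat\sigma_{J\cup T}^2).
\]
The algorithm starts at $J=\emptyset$ and runs in stages. At the start of a stage
it halts if $G(J)\le\hat\sigma_J^2/n$. Otherwise it fixes the threshold
$\tau=G(J)/(4r)$ and repeatedly applies the first of the following rules that is
applicable.
\begin{enumerate}
\item If $\hat\sigma^2_{J\setminus\{j\}}-\hat\sigma_J^2\le\tau$ for some
$j\in J$, delete one such $j$.
\item If $G(J)>2r\tau$, add a block $T$ that attains $G(J)$. If this would make
$|J|>K_n$, halt instead.
\item End the stage.
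\end{enumerate}
The \emph{path} of BSA is the collection of all sets visited. Forward--backward
schemes of this kind are classical for $r=1$; see Zhang (2011).

Within a stage, the potential $\hat\sigma_J^2+\tau|J|$ never increases, and each
addition lowers it by more than $r\tau$. Its initial value is at most
$(4rn+K_n)\tau$. Hence a stage has at most $5n$ additions and $O(rn)$ moves, each
requiring $O(p^r)$ least squares fits. A stage ends with $G(J)\le2r\tau$, so the
next threshold is at most $\tau/2$. Since $G$ takes finitely many values, BSA
terminates.

Throughout, $p\to\infty$ and $K_n\to\infty$, and $\Gamma(J)$ is nonsingular for
$|J|\le2K_n$. Its smallest eigenvalue may tend to zero at any speed. We need two
distributional assumptions.
\begin{description}
\item[\rm(B1)] $\|\beps\|_n^2=\sigma^2+o_p(1)$. There is a constant $c_1>0$ with
$8c_1K_n\rho_n\le\sigma^2$ such that, with probability tending to one,
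$\|\bH_J\beps\|_n^2\le c_1|J|\rho_n$ for all $|J|\le2K_n$.
\item[\rm(B2)] With probability tending to one,
$\frac12\Gamma(J)\preceq\hat\Gamma(J)\preceq2\Gamma(J)$ for all $|J|\le2K_n$.
\end{description}
These are relative-error forms of (A1) and (A2) of Ing (2020). Under the
assumptions of his Theorem~3.1 they hold with $K_n$ a small multiple of
$\rho_n^{-1/2}$. They place no restriction on $\Gamma$, as the next example
shows.

\medskip\noindent
{\bf Example 1} (Gaussian processes). Let $\bx_t=A\mathbf u_t$, where $A$ is any
matrix and $\{(\mathbf u_t,\varepsilon_t)\}$ is stationary Gaussian. Suppose that
the spectral density matrix of $\mathbf u_t$ has eigenvalues between two positive
constants, and that $\varepsilon_t$ has a bounded spectral density. The errors
may be correlated with the predictors at nonzero lags. Then (B1) and (B2) hold
whenever $K_n\le cn/\log p$ for a small constant $c$; see Appendix
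\ref{app:gauss}.

\medskip
Write $c_i(J)=\Gamma(J)^{-1}\E\{z_{ti}\bz_t(J)\}$, and let
$|c_i(J)|_{(1)}\ge|c_i(J)|_{(2)}\ge\cdots$ be its absolute entries in decreasing
order. Our assumption on the design, with the label it has in Ing (2020), is the
following.
\begin{description}
\item[\rm(A5)] There is $M<\infty$ such that $\|c_i(J)\|_1\le M$ whenever
$|J|<2K_n$ and $i\notin J$.
\end{description}
For the optimal rates we use a weighted version. The weights are attached to
ranks, so no ordering of the predictors is involved.
\begin{description}
\item[\rm(A5$^*$)] (A5) holds, and there are $s>1$ and $M_s<\infty$ such that
$\sum_l l^s|c_i(J)|_{(l)}\le M_s$ for the same $J$ and $i$.
\end{description}

\medskip\noindent
{\bf Example 2} (Near-identities). Let $M$ be a positive integer, and let
$\xi,w_1,\dots,w_{M+1}$ be uncorrelated with unit variance. Take $z_j$
proportional to $w_j-\bar w+\delta\xi$, where $\bar w$ is the mean of the $w_j$
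and $\delta>0$ is small. These variables nearly sum to zero. They have a common
correlation $-\varrho$ with $0<\varrho<1/M$. Regressing one of them on $m$ others
gives coefficients of $L_1$-norm $m\varrho/\{1-(m-1)\varrho\}\le M$. A design made
of any number of uncorrelated groups of this kind satisfies (A5$^*$), uniformly
in $\delta$. A fixed fraction of its eigenvalues are of order $\delta^2$.

\medskip\noindent
{\bf Example 3} (Markov designs). If $z_{t1},\dots,z_{tp}$ form a Gaussian Markov
chain, $c_i(J)$ has at most two nonzero entries and $L_1$-norm at most one. Thus
(A5$^*$) holds however close the correlations are to one. More generally, suppose
that the precision matrix is diagonally dominant after a rescaling of the
variables, as for a Gaussian free field on any graph. Schur complements preserve
diagonal dominance, so the rescaled variables satisfy (A5) with $M=1$.

\medskip
Remark 2 below shows that our results persist when such designs are rescaled,
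distorted by a bounded factor, or overlaid with common factors. We also recall
the two weak sparsity classes of Ing (2020).
\begin{description}
\item[\rm(A3)] $\sum_j\beta_j^{*2}$ is bounded, and there are $\gamma\ge1$ and
$C_\gamma$ such that, for all $J$,
$\sum_{j\in J}|\beta_j^*|\le
C_\gamma(\sum_{j\in J}\beta_j^{*2})^{(\gamma-1)/(2\gamma-1)}$.
\item[\rm(A4)] $\max_j|\beta_j^*|\le M_0$, and there is $M_1>1$ such that, for
all $J$, $\sum_{j\in J}|\beta_j^*|\le M_1\max_{j\in J}|\beta_j^*|$.
\end{description}

\subsection{The block inequality}\label{sec:block}

In this subsection $z_1,\dots,z_p$ are vectors in a Hilbert space with Gram
matrix $\Gamma$. All index sets have at most $2K_n$ elements and index linearly
independent vectors. Let $P_J$ be the projection onto the span of
$\{z_j:j\in J\}$. For $j\in J$, let $d_j^J$ be the unit vector in the direction
of $z_j-P_{J\setminus\{j\}}z_j$. Then, for every $g$,
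\begin{equation}\label{cost}
\|P_Jg\|^2-\|P_{J\setminus\{j\}}g\|^2=\ip{g}{d_j^J}^2 .
\end{equation}
Put $\Theta=\Gamma(J)^{-1}$ and $D=\operatorname{diag}(\Theta)$. Since
$d_j^J=\Theta_{jj}^{-1/2}\sum_l\Theta_{jl}z_l$, the Gram matrix of
$\{d_j^J\}_{j\in J}$ is $R(J)=D^{-1/2}\Theta D^{-1/2}$. Its off-diagonal entries
are the negatives of the partial correlations. Define
\[
\Lambda(\Gamma)=\max_{1\le|J|\le2K_n}\lambda_{\max}(R(J))\ \ge1 .
\]
For any $\Lambda\ge\Lambda(\Gamma)$ we then have
\begin{equation}\label{bessel}
\sum_{j\in J}\ip{g}{d_j^J}^2\le\Lambda\|P_Jg\|^2\qquad\text{for all $g$ and $J$.}
\end{equation}
By \eqref{cost}, this makes $J\mapsto\|P_Jg\|^2$ a self-bounding function in the
sense of Boucheron et al.\ (2009), up to normalization.

The link with (A5) is as follows. The matrix $R(J)$ is similar to $D^{-1}\Theta$.
Row $j$ of the latter consists of a one on the diagonal and the entries of
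$-c_j(J\setminus\{j\})$. The spectral radius is at most the largest absolute row
sum, so
\begin{equation}\label{LM}
\text{(A5) implies }\Lambda(\Gamma)\le M+1 .
\end{equation}

Let $\Delta(T\mid J)=\|P_{J\cup T}g\|^2-\|P_Jg\|^2$. Let $\kappa$ be a
nondecreasing function with $\kappa(k)\ge k$. We say that $\Gamma$ satisfies the
\emph{$(r,\kappa)$ block inequality} if
\begin{equation}\label{block}
\Delta(A\mid J)\le\kappa(|A|)\max_{T\subseteq A,\ |T|\le r}\Delta(T\mid J)
\end{equation}
for every $g$ and all disjoint $A,J$ with $|A\cup J|\le2K_n$. For $r=1$ and
linear $\kappa$, this is what the submodularity ratio of Das and Kempe (2011)
provides under an eigenvalue condition. For fixed $r$, the case $\Gamma=I$ shows
that linear growth of $\kappa$ is the best possible.

\begin{thm}\label{thm:block}
{\rm(i)} If $\Lambda(\Gamma)\le\Lambda<r+1$, then \eqref{block} holds with
$\kappa(k)=Ck^\Lambda$, where $C$ depends only on $\Lambda$ and $r$. In
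particular, if {\rm(A5)} holds and $r>M$, then \eqref{block} holds with
$\kappa(k)=Ck^{M+1}$.

{\rm(ii)} If {\rm(A5$^*$)} holds and $r>M$, then \eqref{block} holds with
$\kappa(k)=Ck$, where $C$ depends only on $r$, $M$, $s$ and $M_s$.
\end{thm}

\begin{proof}
Fix $J$, $A$ and $g$. Replacing $g$ by $g-P_Jg$, we may write
$\Delta(T)=\Delta(T\mid J)=\|P_{J\cup T}g\|^2$.

(i) Let $T\subseteq A$ have $m>r$ elements. By \eqref{cost} and \eqref{bessel},
\[
\sum_{j\in T}\{\Delta(T)-\Delta(T\setminus\{j\})\}\le\Lambda\,\Delta(T).
\]
Hence $\Delta(T\setminus\{j\})\ge(1-\Lambda/m)\Delta(T)$ for some $j\in T$. Start
from $A$, with $k=|A|$, and delete such elements until at most $r$ remain. The
final set $T$ satisfies
\[
\Delta(A)\le\Delta(T)\prod_{m=r+1}^k\Bigl(1+\frac{\Lambda}{m-\Lambda}\Bigr)
\le\Delta(T)\exp\Bigl\{\Lambda\Bigl(\frac1{r+1-\Lambda}+1+\log k\Bigr)\Bigr\}.
\]
This proves the first claim, and \eqref{LM} gives the second.

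(ii) The proof has two steps. The first is a screening property, in the sense of
Stein (2002): regressors whose coefficients have small total mass can be removed
at a small \emph{relative} cost in residual variance.

\emph{Step 1.} Let $i\notin U$ and $V\subseteq U$, and write $c=c_i(U)$ and
$d=d_i^{U\cup\{i\}}$. We claim that
\begin{equation}\label{screen}
\|d-P_{V\cup\{i\}}d\|^2\le M\sum_{j\in U\setminus V}|c_j| .
\end{equation}
Put $e=z_i-P_Uz_i$ and $e'=z_i-P_Vz_i$. Then $\ip{e'}{e}=\|e\|^2$, and $e'$ is
orthogonal to $z_j$ for $j\in V$. Therefore
\[
\|e'\|^2-\|e\|^2=\ip{e'}{e'-e}=\ip{e'}{P_Uz_i}
=\sum_{j\in U\setminus V}c_j\ip{e'}{z_j}.
\]
The ratio $\ip{e'}{z_j}/\|e'\|^2$ is the coefficient of $z_i$ in the regression
of $z_j$ on $V\cup\{i\}$. By (A5) its absolute value is at most $M$. Hence
$1-\|e\|^2/\|e'\|^2\le M\sum_{j\in U\setminus V}|c_j|$. Moreover, $d=e/\|e\|$ is
orthogonal to $z_j$ for $j\in V$, so
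$\|P_{V\cup\{i\}}d\|^2=\ip{d}{e'}^2/\|e'\|^2=\|e\|^2/\|e'\|^2$. This proves
\eqref{screen}.

\emph{Step 2.} Choose a nonempty $S\subseteq A$ that maximizes $\Delta(S)/|S|$,
and call the maximum $\theta$. Thus
\begin{equation}\label{dense}
\Delta(T)\le\theta|T|\qquad\text{for all }T\subseteq A .
\end{equation}
Fix $i\in S$, and put $d=d_i^{J\cup S}$ and $c=c_i((J\cup S)\setminus\{i\})$. By
\eqref{cost} and \eqref{dense},
\[
\ip{g}{d}^2=\Delta(S)-\Delta(S\setminus\{i\})\ge\theta .
\]
Let $T_l$ consist of $i$ and the $2^l-1$ elements of $S\setminus\{i\}$ with the
largest $|c_j|$, with $T_l=S$ once $2^l\ge|S|$. Break ties by a fixed order, so
that the $T_l$ are nested. Each element of $S\setminus T_l$ has rank at least
$2^l$ among the entries of $c$. Hence (A5$^*$) gives
$\sum_{j\in S\setminus T_l}|c_j|\le M_s2^{-ls}$. With $Q_l=P_{J\cup T_l}$,
\eqref{screen} and \eqref{dense} yield
\[
\|(Q_{l+1}-Q_l)d\|^2\le\|d-Q_ld\|^2\le MM_s2^{-ls},\qquad
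\|Q_{l+1}g\|^2\le2^{l+1}\theta .
\]
Since $Q_ld=d$ for large $l$, we obtain for every $L\ge0$
\begin{align*}
\theta^{1/2}\le|\ip{g}{d}|
&\le|\ip{Q_Lg}{d}|+\sum_{l\ge L}|\ip{Q_{l+1}g}{(Q_{l+1}-Q_l)d}|\\
&\le\Delta(T_L)^{1/2}+\theta^{1/2}(2MM_s)^{1/2}\sum_{l\ge L}2^{-l(s-1)/2}.
\end{align*}
Because $s>1$, there is $L=L(M,s,M_s)$ for which the last term is at most
$\theta^{1/2}/2$. For this $L$,
\[
\Delta(A)\le|A|\theta\le4|A|\,\Delta(T_L),\qquad|T_L|\le2^L .
\]
Applying part (i) to $T_L$ completes the proof.
\end{proof}

\noindent
{\bf Remark 1.} The requirement $r>M$ is sharp. In Example 2 take $g=\xi$. The
$M+1$ variables together explain all of $g$, whereas any $M$ of them explain a
fraction $O(\delta^2)$. So for $r=M$ no function $\kappa$ makes \eqref{block}
hold uniformly in $\delta$.

\subsection{Comparison with best subset selection}\label{sec:path}

The next theorem holds for every response vector. The algorithm does not depend
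on $S$, so one path serves all sparsity levels.

\begin{thm}\label{thm:path}
Suppose that $\hat\Gamma(J)$ is nonsingular for $|J|\le2K_n$, that
$\Lambda(\hat\Gamma)\le\Lambda$, and that $\hat\Gamma$ satisfies the
$(r,\kappa)$ block inequality. Let $S$ have $k\ge1$ elements, where
$24r\Lambda\kappa(k)\le K_n$. Then the path of BSA contains a set $J$ with
\begin{equation}\label{match}
|J|\le24r\Lambda\kappa(k)\qquad\text{and}\qquad
\Bigl(1-\frac{\kappa(k)}n\Bigr)\hat\sigma_J^2\le\hat\sigma_S^2 .
\end{equation}
\end{thm}

\begin{proof}
We use the notation of Section \ref{sec:block} for the vectors $\bZ_j$ and the
norm $\|\cdot\|_n$. Write $\kappa=\kappa(k)$ and $\hat f_J=\bH_J\bY$. Call $J$
\emph{poor} if $\hat\sigma_J^2>\hat\sigma_S^2$. For $|J|\le K_n$ and $U=J\cup S$,
\eqref{block} gives
\begin{equation}\label{gap}
\hat\sigma_J^2-\hat\sigma_S^2\le\hat\sigma_J^2-\hat\sigma_U^2
=\|\hat f_U-\hat f_J\|_n^2\le\kappa\,G(J).
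\end{equation}

First suppose that a stage with threshold $\tau$ ends at a poor set $J$. We show
that
\begin{equation}\label{endsize}
|J|\le19r\Lambda\kappa .
\end{equation}
Since $J$ is poor, $\|\hat f_U-\hat f_S\|_n\le\|\hat f_U-\hat f_J\|_n$. Since
$G(J)\le2r\tau$, \eqref{gap} and the triangle inequality give
\begin{equation}\label{close}
\|\hat f_J-\hat f_S\|_n^2\le8r\kappa\tau .
\end{equation}
For $j\in J$, the vector $\bH_Jd_j^U$ is orthogonal to $\bZ_l$ for all
$l\in J\setminus\{j\}$. It therefore equals $\alpha_jd_j^J$ for some scalar
$\alpha_j$. The projection $\bH_U-\bH_J$ has rank at most $k$. Applying
\eqref{bessel} to an orthonormal basis of its range, we get
\[
\sum_{j\in J}(1-\alpha_j^2)=\sum_{j\in J}\|(\bH_U-\bH_J)d_j^U\|_n^2\le\Lambda k .
\]
So at most $2\Lambda k$ indices have $\alpha_j^2<1/2$. Let $N$ be the set of
$j\in J\setminus S$ with $\alpha_j^2\ge1/2$. For $j\in N$, the vector $d_j^U$ is
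orthogonal to $\hat f_S$. As rule 1 does not apply at $J$,
\[
\tau<\ip{\bY}{d_j^J}_n^2=\alpha_j^{-2}\ip{\hat f_J}{d_j^U}_n^2
\le2\ip{\hat f_J-\hat f_S}{d_j^U}_n^2 .
\]
Summing over $N$ and using \eqref{bessel} and \eqref{close} gives
$|N|\le16r\Lambda\kappa$. Thus $|J|\le k+2\Lambda k+16r\Lambda\kappa$, which
implies \eqref{endsize}.

Now follow the path for as long as all sets visited are poor. A stage in this
part of the path starts at a set $J_0$ that is empty or satisfies
\eqref{endsize}, and $G(J_0)=4r\tau$. Let $J$ be a poor set visited in this
stage. The potential does not increase, so by \eqref{gap}
\[
\tau|J|\le\tau|J_0|+\hat\sigma_{J_0}^2-\hat\sigma_J^2
\le\tau|J_0|+\hat\sigma_{J_0}^2-\hat\sigma_S^2\le\tau(|J_0|+4r\kappa).
\]
Hence $|J|\le23r\Lambda\kappa$, and any move from $J$ leads to a set of size at
most $24r\Lambda\kappa\le K_n$. In particular, BSA does not halt in rule 2 during
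this part of the path.

If the path reaches a set that is not poor, the first such set satisfies
\eqref{match}. Otherwise BSA halts at a poor set with
$G(J)\le\hat\sigma_J^2/n$, and \eqref{match} follows from \eqref{gap}.
\end{proof}

\section{Analysis of BSA+HDAIC}

\subsection{Error bounds}\label{sec:bounds}

We use the criterion of Ing (2020) without change:
\[
\mathrm{HDAIC}(J)=(1+s_a|J|\rho_n)\,\hat\sigma_J^2 .
\]
Let $\hat J$ minimize it over the path of BSA, and let $\hat y(\cdot)$ be the
least squares predictor based on $\hat J$. Let $\bx$ be a copy of $\bx_1$ that is
independent of the data, and let $\E_n$ denote expectation given the data. Write
$y(\bx)=\sum_j\beta_jx_j$, let $y_S(\bx)$ be its population projection onto the
variables in $S$, and set
\[
B(S)=\E\{y(\bx)-y_S(\bx)\}^2,\qquad
\mathcal R_n=\E_n\{y(\bx)-\hat y(\bx)\}^2 .
\]

\begin{thm}\label{thm:main}
Assume \eqref{model}, {\rm(B1)}, {\rm(B2)} and {\rm(A5)}. Fix an integer $r>M$
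and a constant $s_a\ge8c_1/\sigma^2$. Put $q=1$ if {\rm(A5$^*$)} holds, and
$q=M+1$ otherwise. There is a constant $c_0>0$ such that
\begin{equation}\label{oracle}
\mathcal R_n=O_p\Bigl(B(S_n)+\frac{|S_n|^q\log p}{n}\Bigr)
\end{equation}
for every sequence of nonrandom, nonempty sets $S_n$ with $|S_n|^q\le c_0K_n$ and
$B(S_n)\to0$. In particular:
\begin{description}
\item[\rm(i)] If {\rm(A3)} holds and $\rho_n^{-q/(2\gamma-1+q)}=O(K_n)$, then
\[
\mathcal R_n=O_p\Bigl(\Bigl(\frac{\log p}{n}\Bigr)^{(2\gamma-1)/(2\gamma-1+q)}\Bigr).
\]
\item[\rm(ii)] If {\rm(A4)} holds and $(\log n)^q=o(K_n)$, then
$\mathcal R_n=O_p((\log n)^q\log p/n)$.
\item[\rm(iii)] If $k_0\ge1$ coefficients are nonzero and $k_0^q=o(K_n)$, then
$\mathcal R_n=O_p(k_0^q\log p/n)$.
\end{description}
Neither $c_0$ nor the constants implicit in these bounds depend on the
eigenvalues of $\Gamma$. With probability tending to one, BSA halts after
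$O(n\log(2+n\|\bY\|_n^2/\sigma^2))$ moves.
\end{thm}

\noindent
{\bf Remark 2.} The proof uses (A5) and (A5$^*$) only through the boundedness of
$\Lambda(\Gamma)$ and the block inequality. Both are unaffected by rescaling the
variables. This gives two extensions.

(a) If $\Lambda(\Gamma)\le\Lambda<r+1$ for a constant $\Lambda$, the theorem
holds with $q=\Lambda$, and (A5) is not needed.

(b) Suppose that, after rescaling,
$L^{-1}(\Gamma_0+FF^\top)\preceq\Gamma\preceq L(\Gamma_0+FF^\top)$. Here $L$ is a
constant, $F$ is any matrix with a fixed number $d$ of columns, and the
regression coefficients of $\Gamma_0$ satisfy (A5) or (A5$^*$). By Lemma
\ref{lem:stable}, the theorem holds for $r\ge(d+1)(\lfloor M\rfloor+1)$, with the
exponent $q$ of $\Gamma_0$. The optimal rate thus extends to designs whose
covariance and precision matrices are both dense, and which have of order $p$
vanishing eigenvalues.

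\medskip
The next result, proved in Appendix \ref{app:oga}, shows that no stopping rule
gives OGA the same guarantee.

\begin{prop}\label{prop:oga}
Let the observations be i.i.d.\ Gaussian and $p=2n^{15}$. Let the predictors form
independent pairs $(z_{t,2j-1},z_{t,2j})$ with correlation $1-n^{-1/2}$. Let
$y_t=z_{t1}-z_{t2}+\varepsilon_t$, with $\varepsilon_t\sim N(0,1)$ independent of
$\bz_t$. If $\hat y_m$ is the OGA predictor after $m$ iterations, then
\[
P\Bigl(\min_{m<n}\E_n\{y(\bx)-\hat y_m(\bx)\}^2\ge2n^{-1/2}\Bigr)\to1 .
\]
\end{prop}

This model satisfies (B1), (B2) and (A5$^*$) with $M=1$. Hence BSA+HDAIC with
$r=2$ has error $O_p(\log n/n)$.

\subsection{Comparisons with earlier work}\label{sec:compare}

For $q=1$, the three rates in Theorem \ref{thm:main} are
$(\log p/n)^{1-1/(2\gamma)}$, $\log n\log p/n$ and $k_0\log p/n$. These are the
rates of Theorem 3.1 of Ing (2020). Our class includes independent Gaussian
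observations with $\Gamma=I$. The first and third rates therefore cannot be
improved when, say, $p\ge n^2$ (Raskutti et al., 2011). Under (A5) alone, Ing's
rate is retained when $k_0$ is bounded, and is retained up to a power of $\log n$
under (A4). Under (A3) our exponent is smaller than his. It exceeds $1/2$ when
$\gamma>1+M/2$, and it tends to one as $\gamma\to\infty$. In return, \eqref{eig}
is absent, part (iii) needs no bound on the nonzero coefficients from above or
below, and \eqref{oracle} is not tied to any sparsity class. The computational
price is a search over $p^r$ blocks at each step. The early stopping results of
Stankewitz (2022) for the population risk assume both \eqref{eig} and (A5).

The closest work on ill-conditioned random designs treats independent Gaussian
observations. Kelner et al.\ (2021) obtain nearly optimal rates when the
dependency graph of the predictors is known and has small treewidth. Kelner et
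al.\ (2023) allow a few outlying eigenvalues of a known covariance matrix. Their
sample size contains the number of small eigenvalues multiplied by $k^{O(k)}$,
unless the running time is allowed to be exponential in $k$. Kelner et al.\
(2024) handle correlations generated by a few latent variables. Kelner et al.\
(2020) remove the condition number in learning attractive and walk-summable
graphical models, where the response is itself a node of the model. Theorem
\ref{thm:main} covers a different class. It needs no knowledge of $\Gamma$ or of
a graph, allows of order $p$ small eigenvalues and dependencies among more than
two variables, and imposes no structure on the response.

Question 2.2 of Kelner et al.\ (2023) asks for natural families of
ill-conditioned covariance matrices that admit a dictionary of polynomial size
with which every sparse predictor is well correlated. Theorem \ref{thm:block}
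supplies one for each $M$. Take an orthonormal basis of the span of each block of
$r$ variables. This dictionary has at most $rp^r$ elements, and every $k$-sparse
predictor has correlation at least $\{r\kappa(k)\}^{-1/2}$ in absolute value with
one of them.

Theorem \ref{thm:path} can also be read as a result on sparse optimization.
Axiotis and Sviridenko (2021) match the best subset of size $k$ with a number of
variables proportional to $k$ times a restricted condition number. Lin et al.\
(2026) show, under a small-set expansion hypothesis, that no smaller power of the
condition number is possible for general designs. When $\hat\Gamma$ satisfies
(A5) or (A5$^*$), Theorems \ref{thm:block} and \ref{thm:path} remove this
dependence entirely.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $S=S_n$ and $k=|S|$. Let $f_S$ be the vector with entries $y_S(\bx_t)$, and
let $e$ be the vector with entries $y(\bx_t)-y_S(\bx_t)$. Put
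$w=\bY-f_S=\beps+e$ and $W=\|w\|_n^2$. By stationarity and Markov's inequality,
\begin{equation}\label{markov}
\|e\|_n^2=O_p(B(S))=o_p(1),\qquad\text{and hence}\qquad W=\sigma^2+o_p(1).
\end{equation}
All statements below hold with probability tending to one. The letter $C$ denotes
constants that depend only on $r$, $s_a$, $c_1$, $\sigma$ and the constants in
(A5) or (A5$^*$).

By \eqref{LM}, Theorem \ref{thm:block}, (B2) and Lemma \ref{lem:stable}(i), we
have $\Lambda(\hat\Gamma)\le4(M+1)$, and $\hat\Gamma$ satisfies \eqref{block}
with $\kappa(k)=Ck^q$. If $c_0\le1$ is small enough, Theorem \ref{thm:path}
applies to $S$, and $\kappa(k)\le K_n/24\le n/2$. Also $\hat\sigma_S^2\le W$. So
the path contains a set $J^\circ$ with $|J^\circ|\le Ck^q$ and
$\hat\sigma_{J^\circ}^2\le(1+Ck^q/n)W$. Since $k^q\rho_n\le K_n\rho_n$ is
bounded,
\begin{equation}\label{upper}
\mathrm{HDAIC}(\hat J)\le\mathrm{HDAIC}(J^\circ)\le W+Ck^q\rho_n .
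\end{equation}

Next we bound the criterion from below. For $|J|\le K_n$, (B1) gives
$\|\bH_{J\cup S}\beps\|_n^2\le2c_1K_n\rho_n\le\sigma^2/4$. Together with
\eqref{markov}, this yields
\begin{equation}\label{varlow}
\hat\sigma_J^2\ge\hat\sigma_{J\cup S}^2=W-\|\bH_{J\cup S}w\|_n^2\ge\sigma^2/2
\qquad\text{for all }|J|\le K_n .
\end{equation}
The vector $v=\bH_{\hat J}\bY-f_S$ lies in the range of $\bH_{\hat J\cup S}$.
Therefore
\begin{align*}
\hat\sigma_{\hat J}^2=W-2\ip{\bH_{\hat J\cup S}w}{v}_n+\|v\|_n^2
&\ge W+\tfrac12\|v\|_n^2-2\|\bH_{\hat J\cup S}w\|_n^2\\
&\ge W+\tfrac12\|v\|_n^2-4c_1(|\hat J|+k)\rho_n-4\|e\|_n^2 .
\end{align*}
By \eqref{varlow} and the choice of $s_a$, the penalty
$s_a|\hat J|\rho_n\hat\sigma_{\hat J}^2$ is at least $4c_1|\hat J|\rho_n$. Adding
it and comparing with \eqref{upper}, we obtain
\[
\|v\|_n^2\le8\|e\|_n^2+Ck^q\rho_n .
\]
The function $\hat y-y_S$ involves at most $2K_n$ variables, so (B2) gives
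$\E_n\{\hat y(\bx)-y_S(\bx)\}^2\le2\|v\|_n^2$. Hence
$\mathcal R_n\le2B(S)+4\|v\|_n^2$, and \eqref{oracle} follows from
\eqref{markov}.

For (i), take the set provided by Lemma \ref{lem:bias} with $m$ a small multiple
of $\rho_n^{-1/(2\gamma-1+q)}$. For (ii), take it with
$m=\lceil M_1\log n\rceil$. For (iii), take $S_n$ to be the support of $\beta$.

Finally, the first threshold of BSA is at most $\|\bY\|_n^2/(4r)$. By
\eqref{varlow}, every threshold exceeds $\sigma^2/(8rn)$. Thresholds at least
halve from one stage to the next, and each stage has $O(n)$ moves. This gives the
stated number of moves. \hfill$\Box$

\section{Conclusions}\label{sec:concl}

A bound on the $L_1$-norms of the regressions among the predictors is enough for
sparse regression in polynomial time, with a sample size that is polynomial in
the sparsity and logarithmic in $p$. The reason is that such a bound controls the
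largest eigenvalue of every partial correlation matrix $R(J)$, which forces a
part of any sparse signal to be visible on a few variables. A weighted bound
gives the full oracle inequality of best subset selection. In both cases
$\lambda_{\min}(\Gamma)$ plays no role, and HDAIC needs no modification.

Two questions remain open. One is whether the exponent $M+1$ can be lowered to
one under (A5) alone. The other is whether the running time can be made
polynomial with an exponent that does not depend on $M$.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\section*{Appendix}

\section{Stability of the design conditions}

\begin{lem}\label{lem:stable}
Suppose that $\Lambda(\Gamma_0)\le\Lambda$ and that $\Gamma_0$ satisfies the
$(r,\kappa)$ block inequality.

{\rm(i)} Let $0<a\le b$, and suppose that
$a\Gamma_0(J)\preceq\Gamma(J)\preceq b\Gamma_0(J)$ for all $|J|\le2K_n$. Then
$\Lambda(\Gamma)\le b\Lambda/a$, and $\Gamma$ satisfies the $(r,b\kappa/a)$ block
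inequality.

{\rm(ii)} If $\Gamma=\Gamma_0+FF^\top$ and $F$ has $d$ columns, then
$\Lambda(\Gamma)\le2(d+1)\Lambda$, and $\Gamma$ satisfies the
$((d+1)r,\kappa+1)$ block inequality.
\end{lem}

\begin{proof}
For a given set $J$, let $\Theta,\Theta_0$ be the inverses of
$\Gamma(J),\Gamma_0(J)$, with diagonal parts $D,D_0$. For $A$ disjoint from $J$,
let $\Sigma,\Sigma_0$ be the Schur complements on $A$ given $J$. We have
$\Delta(T\mid J)=h_T^\top\Sigma(T)^{-1}h_T$, where $h_j=\ip{g}{z_j-P_Jz_j}$. As
$g$ varies, $h$ ranges over $\mathbb R^A$. So \eqref{block} is a statement about
these quadratic forms.

(i) We have $\Theta\preceq\Theta_0/a\preceq\Lambda D_0/a\preceq b\Lambda D/a$.
Schur complements are monotone, so $a\Sigma_0\preceq\Sigma\preceq b\Sigma_0$.
Both claims follow.

(ii) Write $\Theta=\Theta_0-E$, where $0\preceq E\preceq\Theta_0$ and $E$ has
rank at most $d$. Then $\operatorname{tr}(D_0^{-1/2}ED_0^{-1/2})\le d\Lambda$. So
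at most $2d\Lambda$ indices have $\Theta_{jj}<(\Theta_0)_{jj}/2$. On these
indices the submatrix of $R(J)$ has trace at most $2d\Lambda$. On the others it
has norm at most $2\Lambda$, because there
$\Theta\preceq\Lambda D_0\preceq2\Lambda D$. The norm of a positive semidefinite
matrix is at most the sum of the norms of its two diagonal blocks. This proves
the first claim.

For the second, view $\Gamma$ as the covariance of $z^0+F\chi$, where
$z^0\sim N(0,\Gamma_0)$ and $\chi\sim N(0,I_d)$ are independent. Conditioning on
$\chi$ shows that $\Sigma=\Sigma_0+VV^\top$ for a matrix $V$ with $d$ columns.
Hence
\begin{equation}\label{infconv}
h_T^\top\Sigma(T)^{-1}h_T=\min_{u\in\mathbb R^d}\{\|u\|^2+\psi_T(u)\},\qquad
\psi_T(u)=(h-Vu)_T^\top\Sigma_0(T)^{-1}(h-Vu)_T .
\end{equation}
Let $\theta$ be the maximum of the left side over $T\subseteq A$ with
$|T|\le(d+1)r$. For $|T|\le r$, consider the convex set
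$\{u:\|u\|^2\le\theta,\ \psi_T(u)\le\theta\}$. Since $\psi_T$ increases with $T$,
any $d+1$ of these sets contain the minimizer in \eqref{infconv} for the union of
their index sets. By Helly's theorem all of them have a common point $u$. The
block inequality for $\Gamma_0$ gives $\psi_A(u)\le\kappa(|A|)\theta$. Then
\eqref{infconv} gives $h^\top\Sigma^{-1}h\le\{1+\kappa(|A|)\}\theta$.
\end{proof}

\section{Approximation errors under (A3) and (A4)}

\begin{lem}\label{lem:bias}
For any correlation matrix $\Gamma$ and any $m\ge1$, there is a nonempty $S$ with
$|S|\le2m$ such that $B(S)\le Cm^{1-2\gamma}$ under {\rm(A3)}, and
$B(S)\le Ce^{-2m/M_1}$ under {\rm(A4)}. The constant $C$ depends only on the
constants in these conditions.
\end{lem}

\begin{proof}
Let $b_1\ge b_2\ge\cdots$ be the ordered $|\beta_j^*|$, and let
$t_m=\sum_{j>m}b_j$. Under (A4), $t_m\le M_1b_{m+1}=M_1(t_m-t_{m+1})$, so
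$t_m\le M_0M_1e^{-m/M_1}$. Under (A3), apply the defining inequality to
$\{j:u<|\beta_j^*|\le2u\}$. It shows that this set has at most $Cu^{-1/\gamma}$
elements. Summing over $u,2u,4u,\dots$ gives $b_j\le Cj^{-\gamma}$. Hence
$t_m\le Cm^{1-\gamma}$ if $\gamma>1$. For $\gamma=1$ the same bound is part of
(A3).

Keep the $m$ largest terms of $y(\bx)$, and approximate the rest by Maurey's
sampling argument (Pisier, 1981). If $t_m>0$, draw $m$ of the remaining indices
independently with probabilities $|\beta_j^*|/t_m$, and average the variables
$t_m\operatorname{sign}(\beta_j^*)z_j$. The expected squared error is at most
$t_m^2/m$. So some draw gives $B(S)\le t_m^2/m$.
\end{proof}

\section{Verification of Example 1}\label{app:gauss}

Let $\zeta_t$ be any linear combination of the predictors with unit variance. It
is also a linear combination of the entries of $\mathbf u_t$. So the $n\times n$
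autocovariance matrices of $\zeta_t$, $\varepsilon_t/\sigma$ and
$\zeta_t\pm\varepsilon_t/\sigma$ have norms bounded by a constant that does not
depend on $A$. For a centered Gaussian vector $\xi$ whose covariance has bounded
norm, the Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives
\[
P\bigl(\bigl|\|\xi\|_n^2-\E\|\xi\|_n^2\bigr|>u\bigr)\le2\exp(-c'nu^2),\qquad
0<u\le1 .
\]
This yields $\|\beps\|_n^2=\sigma^2+o_p(1)$. Since $\E\zeta_t\varepsilon_t=0$,
polarization gives a bound of the same form for $\ip{\zeta}{\beps}_n/\sigma$.

For each $J$ of size $m$, take a $1/4$-net, in the population norm, of the
unit-variance combinations of the variables in $J$. These nets have at most
$(9p)^m$ points in total. The norm of a quadratic or linear form is at most twice
its maximum on such a net. A union bound with $u=1/4$ therefore gives (B2) when
$K_n\le cn/\log p$. A second union bound, with $u=C(m\rho_n)^{1/2}$ and summed
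over $m\le2K_n$, gives $|\ip{\zeta}{\beps}_n|\le2C\sigma(|J|\rho_n)^{1/2}$ for
all such $J$ and $\zeta$, with probability tending to one. On the event in (B2)
we have $\|\zeta\|_n^2\ge1/2$. So (B1) holds with $c_1=8C^2\sigma^2$, after $c$
is decreased if necessary.

\section{Proof of Proposition \ref{prop:oga}}\label{app:oga}

Here we use the Euclidean norm on $\mathbb R^n$, and all bounds hold with
probability tending to one. At a residual $u$, OGA selects the index that
maximizes $|\ip{u}{\bZ_j}|/\|\bZ_j\|$. Since $\log p=o(n)$, we have
$\|\bZ_j\|=n^{1/2}(1+o(1))$ uniformly in $j$. Also $\|\bY\|\le2n^{1/2}$.

Run OGA without variables 1 and 2, and let $u_0,\dots,u_{n-2}$ be its residuals,
scaled to unit length. They are functions of $\bY$ and $\bZ_3,\dots,\bZ_p$. Put
$\delta=n^{-1/2}$. For $j=1,2$,
\[
\bZ_j=\pm\frac{\delta}{1+2\delta}\bY+\mathbf W_j ,
\]
where $\mathbf W_j$ is independent of $(\bY,\bZ_3,\dots,\bZ_p)$ and has i.i.d.\
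centered normal entries with variance at most one. A union bound gives
\begin{equation}\label{true}
\max_{m\le n-2}\ \max_{j=1,2}|\ip{u_m}{\bZ_j}|\le2+2(\log n)^{1/2}
\le3(\log n)^{1/2}.
\end{equation}

The $n^{15}-1$ columns $\bZ_3,\bZ_5,\dots$ are independent standard Gaussian
vectors. For a fixed unit vector $u$ and large $n$, each of them satisfies
$|\ip{u}{\bZ_j}|>5(\log n)^{1/2}$ with probability at least $n^{-13}$. The
probability that none does is at most $\exp(-n^2/2)$. The unit sphere has a
$1/n$-net with at most $(3n)^n$ points. Consequently,
\begin{equation}\label{false}
\min_{\|u\|=1}\ \max_{j\ge3}|\ip{u}{\bZ_j}|\ge4(\log n)^{1/2}.
\end{equation}

Columns already selected are orthogonal to the current residual, so they do not
attain the maximum in \eqref{false}. By \eqref{true}, \eqref{false} and
induction, OGA on all $p$ variables makes the same first $n-1$ choices as the
restricted run. It therefore selects neither variable 1 nor variable 2. The
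remaining variables are independent of $z_1-z_2$, so the prediction error is at
least $\E(z_1-z_2)^2=2\delta$. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via
adaptively regularized hard thresholding. {\it J. Mach. Learn. Res.}
{\bf 22}(122), 1--47.
\item Boucheron, S., Lugosi, G. and Massart, P. (2009). On concentration of
self-bounding functions. {\it Electron. J. Probab.} {\bf 14}, 1884--1899.
\item Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms
for subset selection, sparse approximation and dictionary selection.
arXiv:1102.3975.
\item Foster, D. P. and George, E. I. (1994). The risk inflation criterion for
multiple regression. {\it Ann. Statist.} {\bf 22}, 1947--1975.
\item Ing, C.-K. (2020). Model selection for high-dimensional linear regression
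with dependent observations. {\it Ann. Statist.} {\bf 48}, 1959--1980.
arXiv:1906.07395.
\item Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and
consistent model selection for high-dimensional sparse linear models.
{\it Statist. Sinica} {\bf 21}, 1473--1513.
\item Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some
popular Gaussian graphical models without condition number bounds.
{\it Adv. Neural Inf. Process. Syst.} {\bf 33}.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of
preconditioning in sparse linear regression. arXiv:2106.09207.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature
adaptation for sparse linear regression. arXiv:2305.16892.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with
latents: efficient estimation, covariate rescaling, and
computational-statistical gaps. {\it Proc. Conference on Learning Theory}.
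\item Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number
barrier in sparse least squares. arXiv:2608.02588.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey.
{\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of
estimation for high-dimensional linear regression over $\ell_q$-balls.
{\it IEEE Trans. Inform. Theory} {\bf 57}, 6976--6994.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and
sub-Gaussian concentration. {\it Electron. Commun. Probab.} {\bf 18}, no.~82.
\item Stankewitz, B. (2022). Early stopping for $L^2$-boosting in
high-dimensional linear models. arXiv:2210.07850.
\item Stein, M. L. (2002). The screening effect in kriging. {\it Ann. Statist.}
{\bf 30}, 298--323.
\item Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning
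sparse representations. {\it IEEE Trans. Inform. Theory} {\bf 57}, 4689--4708.
\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the
performance of polynomial-time algorithms for sparse linear regression.
{\it Proc. Conference on Learning Theory}.
\end{list}

\end{document}
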